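# The Shape of the Optimal Multivariate Dead Band

Claude

*Autonomous unpublished manuscript*

**Abstract.** The machine tool problem of Box and Jenkins (1963) is studied for any number of responses. The disturbance is a nondegenerate Gaussian vector IMA(1,1) process with known parameters, the off-target cost is a positive definite quadratic form, and each adjustment has a fixed cost. The long-run optimal policy adjusts when the forecast leaves a "dead area". We give formulae for this area, its loss and its average adjustment interval, with error bounds that are uniform in the dimension, the covariances and the costs. They lead to an explicit rule: move the standardized forecast outward by 0.5826 and compare the result with an ellipsoid. As the average adjustment interval $n$ grows, the relative excess loss of this rule is $O(n^{-2})$, with an absolute constant. We also show that the optimal area is an ellipsoid only when the standardized cost is isotropic. In particular, the circle conjectured by Del Castillo and Göb (2019) is never optimal among all shapes when the two forecast increments are correlated. For a given process the optimal area is convex once the adjustment cost is large enough, but in high dimension there are costs for which it is not convex.

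## 1 Introduction.

Box and Jenkins (1963) asked when a drifting process should be adjusted if every adjustment has the same price. For one response with quadratic off-target cost, their answer was to wait until the forecast deviation leaves an interval around the target. Crowder (1992) treated short production runs, Box and Kramer (1992) included a sampling cost, and Box and Luceño (1997) give a practical account.

With several responses the interval becomes a region, and its shape is part of the problem. Runger, Lian and Del Castillo (2010) use a symmetry of their model to reduce the calculations to one-dimensional integrals. Govind et al. (2018) tune two prescribed shapes by simulation. Del Castillo and Göb (2019) treat two correlated responses analytically. They ask for a convex dead area, conjecture that a circle is best, and optimize a rotated square. The same problem occurs in event-based estimation. There Xu and Hespanha (2004) characterize the optimum by dynamic programming, and Cogill, Lall and Hespanha (2007) give a rule within a factor of six of it.

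More is known when the process is watched continuously. For Brownian motion the optimal region is an ellipsoid given by a Riccati equation, see Atkinson and Wilmott (1995), Henningsson (2012), Altarovici, Muhle-Karbe and Soner (2015), and Thelander Andrén et al. (2017). The last authors also find nonconvex regions numerically, for systems with coupled dynamics. The constant 0.5826 that links discrete and continuous time goes back to Chernoff (1965) and Siegmund (1979). Gobet and Menozzi (2010) use it to shift a prescribed smooth boundary along its normal, in a fixed dimension. We borrow the Riccati equation and its quartic value function, Chernoff's comparison with a flat boundary, and the idea of the normal shift.

The present paper treats the discrete-time problem with no restriction on the shape. The main result locates the optimal boundary with an absolute error constant. It therefore covers arbitrarily many responses and arbitrarily strong correlations, where a single step need not be small compared with the radius of curvature of the boundary. We also show that two properties of the Brownian solution fail in discrete time: the optimal area is not an ellipsoid unless the problem is isotropic, and it need not be convex.

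Sections 2 and 3 give the model and the exact optimal policy. Section 4 states the results. The uniform bounds are proved in Section 5 and refined for a fixed process in Section 6. Sections 7 and 8 deal with ellipsoids and convexity, and Section 9 contains an example. Two technical propositions are proved in the appendices.

## 2 The Process and Control Model.

The disturbances $\mathbf z_k\in\mathbb R^d$ satisfy
$$\mathbf z_k-\mathbf z_{k-1}=\boldsymbol\alpha_k-\Theta\boldsymbol\alpha_{k-1},$$
where the innovations $\boldsymbol\alpha_k$ are independent $N(0,C_\alpha)$. The one step ahead forecasts obey $\hat{\mathbf z}_{k+1}=\hat{\mathbf z}_k+(I-\Theta)\boldsymbol\alpha_k$. We assume that $C_\beta=(I-\Theta)C_\alpha(I-\Theta)^\top$ is nonsingular.

At time $k$ the controller chooses a compensation $\mathbf X_{k+1}$, and pays $C>0$ if it differs from $\mathbf X_k$. The off-target cost is $(\mathbf z_k-\mathbf X_k)^\top Q(\mathbf z_k-\mathbf X_k)$, with $Q$ positive definite. Put
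$$x=C_\beta^{-1/2}(\hat{\mathbf z}_{k+1}-\mathbf X_{k+1}),\qquad A=C_\beta^{1/2}QC_\beta^{1/2},\qquad q(x)=x^\top Ax .$$
The expected off-target cost of the next period is $q(x)+\operatorname{tr}(QC_\alpha)$. No policy affects the second term, and we omit it. After a rotation, $A=\operatorname{diag}(a_1,\dots,a_d)$. We call the problem *isotropic* if $A$ is a multiple of the identity.

Between adjustments $x$ follows a random walk $S_k$ with $N(0,I)$ steps. We write $E_x$ for expectation given $S_0=x$, and $Ph(x)=E\,h(x+\xi)$ with $\xi\sim N(0,I)$.

The *loss* of a nonanticipating policy is the upper limit of its expected cost per period. Its infimum over all such policies is $L^*$. A bounded Borel set $D$, the *dead area*, defines the policy that resets $x$ to $0$ at time $N_D=\min\{k\ge1:S_k\notin D\}$. Its average adjustment interval (AAI) is $E_0N_D$. By the renewal reward theorem its loss is
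$$L(D)=\frac{C+E_0\sum_{k=0}^{N_D-1}q(S_k)}{E_0N_D}.\tag{1}$$
Both $N_D$ and $S_{N_D}$ have moments of all orders, which justifies the optional stopping below.

## 3 The Loss Function and the Optimum Control Policy.

Let $M$ be the positive definite solution of
$$4M^2+2(\operatorname{tr}M)M=A,\qquad\text{and put}\qquad m=\operatorname{tr}M,\quad s=\operatorname{tr}M^2 .\tag{2}$$
It is diagonal, with entries $m_i=(\sqrt{m^2+4a_i}-m)/4$. These decrease in $m$, so the scalar equation $\sum m_i=m$ has exactly one positive root.

For $r>0$ define
$$Y(x)=x^\top Mx,\qquad t(x)=r-Y(x),\qquad b(x)=2|Mx|,\qquad g=2mr-m^2-2s.\tag{3}$$
One step changes $Y$ by an amount with mean $m$ and variance $b^2+2s$. Since (2) says that $q=2mY+b^2$, we get
$$Pt=t-m,\qquad P(t^2)=t^2+q-g.\tag{4}$$
Optional stopping at $N=N_D$, with $r=mE_0N$, turns (1) into
$$L(D)=\frac{C+\operatorname{Var}Y(S_N)}{E_0N}+m^2E_0N-m^2-2s.\tag{5}$$
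So at a given AAI, the best dead area is the one that makes $Y$ least variable at the time of adjustment.

The next proposition is a dynamic programming argument of a standard kind. For $g>0$, with $r$ given by (3), set
$$F^{(0)}=0,\qquad F^{(j+1)}=g-q+P[(F^{(j)})^+].$$
Here $h^\pm=\max(\pm h,0)$. The sequence increases from $j=1$ on. Let $F=F_g$ be its limit, and let $D_g=\{F>0\}$.

**3.1 Proposition.**

**(a)** $F=g-q+PF^+$ and $F\le t^2$, with $F<0$ on $\{t\le0\}$. The function $F$ extends to an entire function on $\mathbb C^d$, is even in each coordinate, and satisfies $x^\top\nabla F<0$ for $x\ne0$. Hence $\partial D_g=\{F=0\}$ is an analytic hypersurface that meets each ray from $0$ once.

**(b)** For every dead area $D$, with $N=N_D$,
$$E_x\sum_{k<N}(g-q(S_k))=F(x)-E_x\Big[F^+(S_N)+\sum_{1\le k<N}F^-(S_k)\Big].\tag{6}$$
Consequently $t^2(x)-F(x)=\min_DE_x\,t^2(S_{N_D})$, and $D_g$ attains the minimum.

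**(c)** There is exactly one $g>0$ with $F_g(0)=C$. For this $g$ we have $L^*=g$, and $D^*=D_g$ is optimal. Moreover
$$(L(D)-L^*)\,E_0N=E_0\Big[F^+(S_N)+\sum_{1\le k<N}F^-(S_k)\Big],\tag{7}$$
so $D^*$ is the only optimal dead area, up to null sets.

*Proof of assertion (a).* If $(F^{(j)})^+\le(t^+)^2$, then (4) gives $F^{(j+1)}\le t^2-P[(t^-)^2]$. Where $t\le0$, Jensen's inequality bounds this by $t^2-(t-m)^2<0$. Induction and monotone convergence prove the first sentence.

Thus $F^+$ is bounded with compact support, and $PF^+$ is entire. Both $P$ and $h\mapsto h^+$ preserve the property of being even in $x_i$ and nonincreasing in $|x_i|$. So $PF^+$ has this property, and $x^\top\nabla F\le-2q$.

*Proof of assertion (b).* Sum $g-q=F-PF^+$ along the walk. By (4), the left side of (6) also equals $t^2(x)-E_xt^2(S_N)$.

*Proof of assertion (c).* By (6), $F_g(0)$ is a supremum of affine functions of $g$ with slopes at least $1$ and intercepts at most $0$. One of them is $g$ itself. So $F_g(0)$ increases continuously and strictly from $0$ to $\infty$.

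Let $F(0)=C$, so that $F\le C$. If a policy moves the state from $x$ to $y$, then
$$C\,1\{y\ne x\}+q(y)-g=C\,1\{y\ne x\}-F(y)+PF^+(y)\ \ge\ PF^+(y)-F^+(x).$$
The expectations of the right side telescope over time, and $F^+$ is bounded. Hence every policy has loss at least $g$. Formula (6) gives $L(D_g)=g$ and (7). Uniqueness follows from (7), because $S_1$ has a positive density. $\bullet$

## 4 The Shape of the Optimal Dead Area.

Let $\delta=-\zeta(1/2)/\sqrt{2\pi}=0.5826\ldots$, where $\zeta$ is the Riemann zeta function. Define
$$\psi(x)=Y\Big(x+\delta\frac{Mx}{|Mx|}\Big),\quad\psi(0)=0,\qquad \widehat D=\Big\{\psi<\sqrt C-\frac m4\Big\},\qquad n=\frac{\sqrt C}{m}.\tag{8}$$

**4.1 Theorem.** *There is an absolute constant $K$ such that, for every $d\ge1$, every positive definite $A$ and every $C>0$:*

**(a)** $\{\psi<\sqrt C-Km\}\subset D^*\subset\{\psi<\sqrt C+Km\}$.

**(b)** $\big|L^*-(2m\sqrt C-m^2-s)\big|\le Km^2/\sqrt{1+n}$.

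**(c)** *The AAI of $D^*$ and the AAI of $\widehat D$ are within $K$ of $n$.*

**(d)** $0\le L(\widehat D)-L^*\le Km^2/(1+n)$.

The unit $m$ in (a) is the mean growth of $Y$ in one period. By (2), $m^2$ lies between $\operatorname{tr}A/6$ and $\operatorname{tr}A/2$. So over a whole adjustment cycle, however long, $\widehat D$ wastes at most a fixed multiple of the cost $\operatorname{tr}A$ of one period's drift. Its relative excess loss is $O(n^{-2})$ as $n\to\infty$.

The next result explains the term $m/4$ in (8).

**4.2 Theorem.** *Fix $A$ and let $C\to\infty$. Then $\psi-\sqrt C+m/4\to0$ uniformly on $\partial D^*$, and $D^*$ is strictly convex for all sufficiently large $C$.*

The last two results show that the customary shapes are too restrictive.

**4.3 Theorem.** *If the problem is isotropic, $D^*$ is a ball. Otherwise:*

**(a)** *For every $C>0$, no nonzero polynomial of degree at most two vanishes on a nonempty open piece of $\partial D^*$.*

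**(b)** *For fixed $A$, $\ \liminf_{C\to\infty}\ \inf_{\mathcal E}\,(L(\mathcal E)-L^*)>0$, where $\mathcal E$ ranges over all ellipsoids.*

**4.4 Theorem.** *Let $C>1$ and $A=\operatorname{diag}\big(1,\frac1{d-1},\dots,\frac1{d-1}\big)$. For all sufficiently large $d$, no convex dead area is optimal.*

## 5 An Approximation of the Loss Function.

Dividing $A,C,g$ by $m^2$ and $M,r$ by $m$, we may assume $m=1$. We do so in Sections 5 to 7 and in Appendix B. Then $M^2\preceq M\preceq I$ and $s\le1$. In this section and in the appendices, $K$, $c$ and the constants in $O(\cdot)$ are positive and absolute. They may change from line to line.

Proposition A.1 supplies a smooth function $f$ on $\mathbb R$, with $f'>0$, such that
$$f=-1+Pf^+,\qquad f(\delta)=0,\qquad f(z)=z^2-\tfrac14+O(e^{-cz})\quad(z\ge0).\tag{9}$$
The last relation may be differentiated twice. This function solves the stopping problem for a flat boundary. Put
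$$\widetilde F=b^2f(t/b),\qquad \widetilde D_r=\{\widetilde F>0\}=\{t>\delta b\},\qquad B=1+b,$$
with $\widetilde F=(t^+)^2$ where $b=0$. On $\{t\ge0\}$, (9) gives
$$|t^2-\widetilde F|\le Kb^2,\qquad c\,|t-\delta b|\,(b+t)\le|\widetilde F|\le K|t-\delta b|\,(b+t).\tag{10}$$
Closeness to the boundary is measured by
$$\omega=(1+t/B)^{-4},\qquad \Omega=\sum_{k<N_0}\omega(S_k),\qquad N_0=N_{\{t>0\}}.$$
Proposition B.1 bounds the one-step errors in terms of $\omega$, and shows that $E_x\Omega^2\le K$.

**5.1 Proposition.** *On $\{t\ge0\}$,*
$$F=\widetilde F-st+O(B+\sqrt t\,).\tag{11}$$
*Moreover $E_xt^2(S_N)\le K(B^2+t)$ for $N=N_{\widetilde D_r}$.*

*Proof.* Let $D\subset\{t>0\}$, $N=N_D$ and $\sigma^2=E_xt^2(S_N)$. Functions without an argument are evaluated at $x$. By (4), $|E_xN-t|\le\sigma$. Also $E_xb^2(S_N)=b^2+4sE_xN$.

Since $B$ is convex, $B(S_k)$ is a submartingale. The Cauchy–Schwarz inequality and Proposition B.1(d) therefore give
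$$E_x\sum_{k<N}(B\omega)(S_k)\le E_x[B(S_N)\,\Omega]\le K(B+\sqrt{t+\sigma}\,).$$
Summing Proposition B.1(a) along the walk, we obtain
$$\sigma^2=t^2-\widetilde F+sE_xN+\Delta_D+O(B+\sqrt{t+\sigma}\,),\tag{12}$$
where
$$\Delta_D=E_x\Big[\widetilde F^+(S_N)+\sum_{1\le k<N}\widetilde F^-(S_k)\Big]\ge0 .$$

For $D=\widetilde D_r$ we have $\Delta_D=0$. Then (10) and (12) give $\sigma^2\le K(B^2+t+\sigma)$, so $\sigma\le K(B+\sqrt t)$. For $D=D_g$ the quantity $\sigma^2=t^2-F$ is no larger, by Proposition 3.1(b). For both sets, (12) thus becomes
$$\sigma^2=t^2-\widetilde F+st+\Delta_D+O(B+\sqrt t\,).$$
The first set gives the required upper bound on $t^2-F$, and the second gives the lower bound. $\bullet$

*Proof of assertions (a) and (b) of Theorem 4.1.* By (11), $|F-\widetilde F|\le K(1+b+t)$ on $\{t\ge0\}$. Compare this with (10). There is an absolute $K_0\ge1$ such that
$$t\ge0,\ \ |t-\delta b|\ge K_0\quad\Longrightarrow\quad \frac{F}{t-\delta b}\ge c\,(b+t).\tag{13}$$
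Hence
$$\{t-\delta b\ge K_0\}\subset D^*\subset\{t>0,\ t-\delta b>-K_0\}.\tag{14}$$

Since $g>0$, we have $r>\frac12+s$. At $x=0$, (11) reads $C=r^2-sr+O(\sqrt r)$. So $(r-s/2)^2=C+O(\sqrt r)$, with $r-s/2\ge r/2$. It follows that $r$ is of order $1+n$ and
$$r=\sqrt C+s/2+O\big((1+n)^{-1/2}\big).\tag{15}$$
Inserting this in $L^*=2r-1-2s$ proves (b). With $\nu=Mx/|Mx|$ we have
$$\psi=r-(t-\delta b)+\delta^2\nu^\top M\nu,\tag{16}$$
where the last term is omitted at $x=0$. Now (14) and (15) prove (a).

*Proof of assertion (c).* Let $r>0$ be arbitrary and $N=N_{\widetilde D_r}$. By Proposition B.1(c) and (d),
$$|E_0N-r|=|E_0t(S_N)|=|E_0\Phi(S_N)|\le KE_0\Omega\le K.$$
For the optimal $r$, (14)–(16) place both $D^*$ and $\widehat D$ between $\widetilde D_{r-K}$ and $\widetilde D_{r+K}$. The AAI is monotone in the set, so (c) follows. (If $r\le K$, the lower bound is trivial.)

*Proof of assertion (d).* Since $Y\le\psi$ and $C=F(0)\le r^2$, we have $\widehat D\subset\{t>0\}$. By (14)–(16), the sets $\widehat D$ and $D^*$ differ only within a shell $\{t>0,\ |t-\delta b|\le K\}$. On this shell $|F|\le KB$, by (10) and (11).

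Only points of the shell contribute to (7) for $D=\widehat D$. By Proposition B.1(b) and (d), the right side of (7) is at most $KE_0\Omega\le K$. Finally, $E_0N_{\widehat D}\ge\max(1,n-K)\ge c(1+n)$. $\bullet$

## 6 Accuracy of the Approximation for a Fixed Process.

In this section and the next, constants may depend on $A$.

*Proof of Theorem 4.2.* Take $C_j\to\infty$ and $x_j\in\partial D^*$. By (14), $\kappa_j=t(x_j)-\delta b(x_j)$ is bounded, and $b_j=b(x_j)\to\infty$. It suffices to argue along subsequences, so let $\kappa_j\to\kappa$ and $\nu_j=Mx_j/|Mx_j|\to\nu$. For $y\in\mathbb R^d$ put $z_j=\delta-\nu_j^\top y$ and $z=\delta-\nu^\top y$. Then
$$t(x_j+y)=b_jz_j+\kappa_j-Y(y),\qquad b^2(x_j+y)=b_j^2+4b_j\nu_j^\top My+4|My|^2 .\tag{17}$$

*The limit equation.* Define
$$\theta_j(y)=\frac{F(x_j+y)-b_j^2f(z_j)}{b_j},\qquad \chi_j(y)=\frac{F^+(x_j+y)-b_j^2f^+(z_j)}{b_j}.$$
We have $|F^+-\widetilde F^+|\le K(B+|t|)$ everywhere. The map $(t,b)\mapsto b^2f^+(t/b)$ is locally Lipschitz with gradient $O(b+|t|)$. So (17) gives $|\chi_j(y)|\le K(1+|y|)^4$.

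Since $g-q=2t-b^2-1-2s$, the equations for $F$ and $f$ yield
$$\theta_j=\frac{2t-(b^2-b_j^2)-1-2s}{b_j}+P\chi_j .$$
The fraction is a quadratic polynomial in $y$ that tends to $2z-4\nu^\top My$. All derivatives of $P\chi_j$ are locally bounded, uniformly in $j$. Along a subsequence, therefore, $\theta_j\to\theta$ locally in $C^2$, and $\chi_j\to\theta\,1\{z>\delta\}$ wherever $z\ne\delta$. Write $\mathcal Th=h-P(h\,1\{z>\delta\})$. Dominated convergence gives
$$\mathcal T\theta=2z-4\nu^\top My,\qquad\theta(0)=0.$$

Dividing (11) by $b_j$ and using (17), we also find that, uniformly on $\{z>\delta\}$,
$$\theta=(\kappa-Y(y))f'+2\nu^\top My\,(2f-zf')-sz+O(1).$$
Here $f$ and $f'$ are evaluated at $z$. Write $y=(\delta-z)\nu+y^\perp$, $\mu=\nu^\top M\nu$ and $\ell=\nu^\top My^\perp$. Put $\theta^\perp=-f'Y(y^\perp)+(4f-2\delta f')\ell$. By (9), the last display becomes
$$\theta=\theta^\perp-2\mu z^3+4\mu\delta z^2+(2\kappa-2\mu\delta^2+\mu-s)z+O(1).\tag{18}$$

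*An explicit solution.* Let $f_1(z)=\int_\delta^zf$. Then
$$\mathcal Tf=-1,\qquad\mathcal Tf'=0,\qquad\mathcal Tf_1=-z,\qquad\mathcal T(zf)=-z-f'.$$
The first identity is (9), and the second is its derivative. The third is its integral, where the constant is found by letting $z\to\infty$. The fourth is Gaussian integration by parts.

The components of a step along and orthogonal to $\nu$ are independent, and $EY(\xi^\perp)=1-\mu$. Hence $\mathcal T\theta^\perp=(1-\mu)f'-4\ell$. It follows that
$$\theta^*=\theta^\perp-3(1+\mu)f_1+(1-\mu)zf+4\mu\delta f$$
satisfies $\mathcal T\theta^*=2z-4\nu^\top My$ and $\theta^*(0)=0$. On $\{z>\delta\}$, (9) gives
$$\theta^*=\theta^\perp-2\mu z^3+4\mu\delta z^2+(\tfrac12+\mu)z+O(1).$$

Let $\gamma=\kappa-\mu\delta^2-s/2-1/4$. By (18), the function $h=\theta-\theta^*-\gamma f'$ is bounded on $\{z>\delta\}$, and $\mathcal Th=0$. The walk leaves a half-space almost surely, so iterating $h=P(h\,1\{z>\delta\})$ gives $h=0$. At $y=0$ this says $\gamma f'(\delta)=0$. Thus $\gamma=0$ and $\theta=\theta^*$. By (15) and (16), $\psi(x_j)-\sqrt{C_j}\to-1/4$.

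*Convexity.* Let $d\ge2$, and let $e_j\to e$ be unit tangent vectors to $\partial D^*$ at $x_j$. Since $\nabla F(x_j)=-b_j^2f'(\delta)\nu_j+O(b_j)$, we have $\nu_j^\top e_j=O(1/b_j)$. Therefore
$$\frac{e_j^\top\nabla^2F(x_j)e_j}{b_j}\ \longrightarrow\ e^\top\nabla^2\theta^*(0)e=-2f'(\delta)\,e^\top Me<0 .$$
So for large $C$ the compact connected hypersurface $\partial D^*$ has a positive definite second fundamental form everywhere. It then bounds a strictly convex set. $\bullet$

## 7 Circles and Ellipsoids.

In the isotropic case every $F^{(j)}$ is radial, so $D^*$ is a ball. From now on let $a_1>a_2$.

*Proof of assertion (a) of Theorem 4.3.* Let $\partial D^*$ meet the $i$th positive half-axis at distance $l_i$ from $0$. We first show that $l_1<l_2$.

Let $\pi$ exchange the first two coordinates. Consider functions $h$ that are even in each coordinate and satisfy $h(x)\le h(\pi x)$ when $|x_1|\ge|x_2|$. For such $h$, the difference $h\circ\pi-h$ is odd in each of $x_1+x_2$ and $x_1-x_2$, and nonnegative where both are positive. The operator $P$ preserves this, because the normal density satisfies $\varphi(u-v)\ge\varphi(u+v)$ for $u,v\ge0$. The class is also closed under $h\mapsto h^+$, and it contains $g-q$. So it contains $PF^+$. For $g-q$ the inequality is strict when $|x_1|>|x_2|$, hence also for $F$. This gives $l_1<l_2$.

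Suppose a nonzero polynomial of degree at most two vanishes on an open piece of $\partial D^*$. Since $\partial D^*$ is connected and analytic, it vanishes on all of $\partial D^*$. By symmetry, so does each of its parts with prescribed parity in the coordinates. This excludes the terms $x_i$ and $x_ix_j$ with $i\neq j$. Hence $\partial D^*$ is the ellipsoid $\sum x_i^2/l_i^2=1$.

The entire function $\phi\mapsto F(l_1\sin\phi,\,l_2\cos\phi,0,\dots,0)$ then vanishes for real $\phi$, hence for all complex $\phi$. Since $F^+$ has compact support,
$$|PF^+(w)|\le K'\exp\Big(-\tfrac12\operatorname{Re}\sum w_i^2+K'|w|\Big),\qquad w\in\mathbb C^d,$$
for some $K'$. Take $\phi=i\lambda$ with $\lambda\to\infty$. At the corresponding points $w$,
$$\sum w_i^2=l_2^2+(l_2^2-l_1^2)\sinh^2\lambda,\qquad |w|=O(e^\lambda).$$
Thus $PF^+(w)\to0$. As $F(w)=0$, we get
$$q(w)=a_2l_2^2+(a_2l_2^2-a_1l_1^2)\sinh^2\lambda\ \longrightarrow\ g .$$
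This forces $a_2l_2^2=g$. But then $F=PF^+>0$ at the boundary point $(0,l_2,0,\dots,0)$, a contradiction.

*Proof of assertion (b).* Suppose that $C_j\to\infty$ and $L(\mathcal E_j)-L^*\to0$. By (5), the AAI of $\mathcal E_j$ is $O(r)$. So the right side of (7) is $o(r)$.

Fix a small $\epsilon>0$. Call a point *inner* if $t-\delta b\ge\epsilon\sqrt r$, and *outer* if $t\ge0$ and $t-\delta b\le-\epsilon\sqrt r$. On $\{t\ge0\}$ we have $b+t\ge c\sqrt r$. By (13), $|F|\ge c\epsilon r$ at inner and outer points when $j$ is large. Hence, with probability tending to one, the rule $\mathcal E_j$ neither stops at an inner point nor continues at an outer point during a cycle.

Let $O$ be a neighbourhood of a point of $\Gamma=\{Y=1\}$. Let $\tau$ be the exit time from $\widetilde D_{r-\Lambda\sqrt r}$, where $\Lambda$ is a large constant. By Donsker's theorem, $S_\tau/\sqrt r$ converges in law to the Brownian exit point from $\{Y<1\}$, whose law has full support in $\Gamma$. By Proposition 5.1,
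$$\Pr\big(|t(S_\tau)-\Lambda\sqrt r|>\Lambda\sqrt r/2\big)\le K/\Lambda^2 .$$
For a suitable $\Lambda$, therefore, the following event has probability bounded away from zero: all of $S_1,\dots,S_\tau$ are inner, $S_\tau\in\sqrt r\,O$, and $S_\tau$ is at bounded distance from the point $x^\circ\in\partial\widetilde D_r$ on its ray.

Near $x^\circ$ the function $t-\delta b$ has gradient $O(\sqrt r)$ and decreases along the ray at a rate of at least $c\sqrt r$. Also $t(x^\circ)\ge c\sqrt r$. So within distance $K\epsilon$ of $x^\circ$ there are two balls of radius $\epsilon$, one of inner points and one of outer points. The next two steps visit them in this order with probability bounded away from zero. For large $j$ the rule makes neither mistake on some such path. On that path $S_{\tau+1}\in\mathcal E_j$ and $S_{\tau+2}\notin\mathcal E_j$. Hence $\partial\mathcal E_j$ passes within $K\epsilon$ of $x^\circ$.

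Since $O$ and $\epsilon$ were arbitrary, for every $w\in\Gamma$ there are $w_j\to w$ with
$$\sqrt r\,w_j\in\partial\mathcal E_j,\qquad \sqrt r\,(1-Y(w_j))\to2\delta|Mw| .$$
In the space of polynomials of degree at most two, fix a complement $\mathcal V$ to the multiples of $1-Y$. Write the equation of $\partial\mathcal E_j/\sqrt r$ as
$$\alpha_j\sqrt r\,(1-Y)+v_j=0,\qquad v_j\in\mathcal V,\qquad|\alpha_j|+\|v_j\|=1 .$$
A subsequential limit $(\alpha,v)$ satisfies $2\delta\alpha|Mw|+v(w)=0$ on $\Gamma$. No nonzero member of $\mathcal V$ vanishes on $\Gamma$, so $\alpha\ne0$.

Thus $|Mw|$ agrees with a polynomial on $\Gamma$. Restricting to the first two coordinates, we find that $m_1\cos^2\phi+m_2\sin^2\phi$ is the square of an entire function. This is impossible, since for $m_1\ne m_2$ it has simple complex zeros. $\bullet$

**The circle conjecture.** Del Castillo and Göb (2019) scale the two forecast increments to unit variance, with correlation $\rho$. They use a diagonal cost matrix and admit only areas that are symmetric under exchange of the coordinates. On such areas the loss is unchanged if the two standardized cost weights are replaced by their mean. For equal weights $D^*$ is itself symmetric, and the eigenvalues of $A$ are proportional to $1\pm\rho$. By Theorem 4.3, *a circle is optimal among the symmetric areas if and only if $\rho=0$*, and a square never is. We do not rank the circle against their two squares.

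The conclusion for $\rho\ne0$ also holds for their criterion of fewest interventions at a prescribed loss. The sets $D_g$ increase continuously with $g$ and have null boundaries, so their AAI runs continuously through $(1,\infty)$. By (6), the set $D_g$ with the same AAI as a given circle has strictly smaller loss. Raising $g$ until the losses agree then gives a strictly longer AAI.

## 8 Failure of Convexity.

The idea is that many lightly weighted responses act together as a clock. The boundary bends sharply outward at the level where one more period of waiting first becomes worthwhile.

*Proof of Theorem 4.4.* Here we do not normalize $m$. Put $p=d-1$ and start the walk at $x=(u,\sqrt p\,y,0,\dots,0)$. Let $Z_k$ be the displacement of its first coordinate. Then
$$q(S_k)=(u+Z_k)^2+y^2+k+\varepsilon_k,\qquad E\varepsilon_k^2=(4y^2k+2k^2)/p .$$
Define
$$G(u,h)=\sup_{N}E\sum_{k<N}\big(h-k-(u+Z_k)^2\big),$$
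where $N\ge1$ ranges over bounded stopping times. Letting $N$ depend on the other, independent, coordinates does not change $G$. By its construction, $F_g(x)$ is the same supremum with summands $g-q(S_k)$. We claim that, as $p\to\infty$,
$$F_g(x)\to G(u,g-y^2)\qquad\text{uniformly for }0<g\le C.\tag{19}$$

Fix an integer $k_0>C$. Truncating $N$ at $k_0$ loses nothing in $G$. In $F_g$ it loses at most
$$\sum_{k\ge k_0}E(g-q(S_k))^+\le C\sum_{k\ge k_0}\Pr\Big(\frac{\chi^2_p}{p}\le\frac Ck\Big)\le C\sum_{k\ge k_0}\Big(\frac Ck\,e^{1-C/k}\Big)^{p/2}\to0 .$$
The first inequality holds because a noncentral chi-square variable is stochastically larger than a central one. The second is the Chernoff bound. The first $k_0$ summands of the two problems differ by $O(p^{-1/2})$ in mean. This proves (19).

For $h\le1$, all summands of $G$ after the first are nonpositive. Hence
$$G(u,h)=h-u^2\qquad(h\le1).$$
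For $h>1$ we may collect the second summand whenever it is positive. For $(u,h)$ near $(1,1)$ this gives
$$G(u,h)\ge h-u^2+E\big(h-1-(u+Z_1)^2\big)^+\ge h-u^2+c\,(h-1)^{3/2}.$$

The function $G(0,\cdot)$ is continuous and strictly increasing, with $G(0,1)=1<C$. The optimal $g$ is at most $C$, so by (19) it tends to a limit $g_\infty>1$. Put $y_0=\sqrt{g_\infty-1}$. For small $\epsilon>0$, consider the two points
$$(u,y)=(1-y_0\epsilon-\epsilon^{7/4},\ y_0+\epsilon),\qquad (u,y)=(1+y_0\epsilon+3\epsilon^{7/4},\ y_0-\epsilon).$$
At the first, $G(u,g_\infty-y^2)=2\epsilon^{7/4}+O(\epsilon^2)>0$. At the second it is at least $c(y_0\epsilon)^{3/2}-6\epsilon^{7/4}+O(\epsilon^2)>0$. At their midpoint $(1+\epsilon^{7/4},y_0)$ it equals $1-u^2<0$.

Fix such an $\epsilon$. By (19), $F$ has the same three strict signs for all large $d$, and by continuity it keeps them near the three points. So $D^*$ is not convex, even after a change on a null set. Proposition 3.1(c) completes the proof. $\bullet$

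This argument needs many responses. Whether $D^*$ is convex for every $C$ when $d=2$ remains open.

## 9 Use of the Adjustment Rule.

**Relation with the univariate solution.** For $d=1$ and $A=a$ we have $m^2=s=a/6$. The rule (8) adjusts when
$$|x|\ge\Big(\sqrt{6C/a}-\tfrac14\Big)^{1/2}-0.5826,$$
and Theorem 4.1 gives $L^*=\sqrt{2aC/3}-a/3+o(1)$ as $C\to\infty$.

**Example.** For their wafer polishing process, Del Castillo and Göb (2019) report
$$C_\beta=\begin{pmatrix}1501&-1268\\-1268&1399\end{pmatrix},\qquad Q=0.1\,I,\qquad C=1000 .$$
The eigenvalues of $A$ are $271.9$ and $18.1$. Equation (2) gives $m_1=6.574$ and $m_2=0.958$, so $n=4.20$. After each wafer one computes $w=x+0.5826\,Mx/|Mx|$, and adjusts if
$$6.574\,w_1^2+0.958\,w_2^2\ \ge\ 29.74 .$$
A single chart of $\psi$ with one limit thus suffices, whatever the number of responses. We have not evaluated $K$, so the example illustrates the computation and carries no numerical error bound.

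## Appendix A. The Problem with a Flat Boundary.

Let $H,H_1,H_2,\dots$ be independent ladder heights of the standard normal random walk on $\mathbb R$. They have a density and Gaussian tails. We use three known facts.

1. $EH^2/(2EH)=\delta$ (Siegmund, 1979; Chang and Peres, 1997).
2. For a positive variable with a density and an exponential moment, the renewal function has an exponentially small remainder (Stone, 1965). Here this reads $\sum_{j\ge0}\Pr(H_1+\dots+H_j\le a)=(a+\delta)/EH+O(e^{-ca})$.
3. The Wiener–Hopf factorization gives $|1-Ee^{i\lambda H}|^2=1-e^{-\lambda^2/2}$ (Feller, 1971, Chapter XVIII).

The limiting overshoot $R$ has characteristic function $(Ee^{i\lambda H}-1)/(i\lambda EH)$ and mean $\delta$. By the third fact,
$$|Ee^{i\lambda R}|^2=\frac{1-e^{-\lambda^2/2}}{\lambda^2/2}=1-\frac{\lambda^2}4+\cdots,$$
so $\operatorname{Var}R=1/4$.

**A.1 Proposition.** *There is a smooth function $f$ with $f'>0$, $f(\delta)=0$ and $f=-1+Pf^+$, such that $f(z)-z^2+\frac14$ and its first two derivatives are $O(e^{-cz})$ for $z\ge0$.*

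*Proof.* Start a standard normal walk $Z_k$ at $z$. Let $\tau=\min\{k\ge1:Z_k\le\delta\}$ and $f(z)=z^2-E_zZ_\tau^2$. A descending ladder step from $y$ lowers the expected square by
$$E[y^2-(y-H)^2]=2EH\,(y-\delta).$$
So for $z\ge\delta$ the function $f$ agrees with
$$w(z)=2EH\sum_{j\ge0}E(z-\delta-H_1-\dots-H_j)^+ .$$
The function $w$ is nondecreasing and vanishes for $z\le\delta$. Conditioning on the first step gives $f=-1+Pw$ on all of $\mathbb R$. Hence $f$ is smooth, $f'>0$, $f(\delta)=0$ and $f^+=w$.

By the second fact, $f'(z)=2z+O(e^{-cz})$. By the key renewal theorem, $z^2-f(z)\to E(\delta-R)^2=\frac14$. Integrating from infinity gives the bound for $f$. Finally $f''-2=\varphi'*(w'-2z)$, where $\varphi$ is the normal density, and this is $O(e^{-cz})$ as well. $\bullet$

## Appendix B. Four Estimates Free of the Dimension.

We use the notation of Section 5, with $m=1$ and any $r>0$.

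**B.1 Proposition.** *At every point $x$ with $t(x)\ge0$:*

**(a)** $P(t^2-\widetilde F^+)=t^2-\widetilde F+s+O(B\omega)$.

**(b)** $P\big(B\,1\{|t-\delta b|\le\lambda\}\big)\le K_\lambda\,\omega$, *where $K_\lambda$ depends only on $\lambda$.*

**(c)** *$|P\Phi-\Phi|\le K\omega$ if $x\in\widetilde D_r$. Here $\Phi=t-\frac12b\,f'(t/b)\,1\{t>\delta b\}$, with $\Phi=0$ at $x=0$.*

**(d)** $E_x\Omega^2\le K$.

*Preliminaries.* Let $\nu=Mx/|Mx|$, or any unit vector if $x=0$. For a step $\xi$ put
$$\xi_0=\nu^\top\xi,\qquad \eta=1+|\xi_0|+Y(\xi),\qquad\bar t=t-b\xi_0 .$$
Since $Y(\xi)$ is a convex combination of $\chi^2_1$ variables, each moment of $\eta$ is bounded by an absolute constant. The values $t_1,b_1$ of $t,b$ at $x+\xi$ satisfy
$$t_1=\bar t-Y(\xi),\qquad|b_1-b|\le2|M\xi|\le2\sqrt{Y(\xi)}\le\eta .$$

Let $\Sigma$ be the segment from $(\bar t,b)$ to $(t_1,b_1)$ in the plane. Its length is at most $2\eta$. Its points $(t_*,b_*)$ satisfy $|t_*-t|\le B\eta$ and $0\le b_*\le B\eta$. Hence, on $\Sigma$,
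$$t_*^-\le B\eta,\qquad e^{-ct_*^+/b_*}\le Ke^{-ct/(B\eta)}\le K\eta^4\omega .\tag{20}$$
Functions of $(t,b)$ are extended to $b=0$ by their limits.

We also need a bound for the event $W_\lambda=\{|\bar t-\delta b|\le\lambda\eta\}$, namely
$$E[B\eta\,1_{W_\lambda}]\le K_\lambda\,\omega .\tag{21}$$
On $W_\lambda$ we have $t\le K_\lambda B\eta$, so $1\le K_\lambda\eta^4\omega$. It therefore suffices to show that $E[\eta^51_{W_\lambda}]\le K_\lambda/B$. This is clear for $b\le1$.

For $b>1$, condition on $\xi^\perp=\xi-\xi_0\nu$. By Jensen's inequality, the moments of $Y(\xi^\perp)$ are at most those of $Y(\xi)$. On $\{j\le|\xi_0|<j+1\}$ we have
$$\eta\le\eta_j:=4(j+1)^2+2Y(\xi^\perp).$$
There $W_\lambda$ confines $\xi_0$ to an interval of length $2\lambda\eta_j/b$, and the density of $\xi_0$ is at most $e^{-j^2/2}$. So
$$E[\eta^51_{W_\lambda}]\le\frac{2\lambda}{b}\sum_{j\ge0}e^{-j^2/2}E\eta_j^6\le\frac{K_\lambda}B ,$$
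which proves (21).

*Proof of assertion (a).* Let $\Psi(t,b)=t^2-b^2f^+(t/b)-b^2/4$. This function is locally Lipschitz. By Proposition A.1, $|\nabla\Psi|\le K(b+t^-)e^{-ct^+/b}$. Integrating along $\Sigma$ and using (20), we get
$$|\Psi(t_1,b_1)-\Psi(\bar t,b)|\le KB\eta^6\omega .$$
Since $Pf^+=f+1$, we have $E\Psi(\bar t,b)=t^2-\widetilde F-b^2/4$. Adding $Eb_1^2/4=b^2/4+s$ gives the assertion.

*Proof of assertion (b).* If $|t_1-\delta b_1|\le\lambda$, then $W_{\lambda+2}$ occurs. Also $1+b_1\le2B\eta$. Now apply (21).

*Proof of assertion (c).* Regard $\Phi$ as a function of $(t,b)$. Differentiating $f=-1+Pf^+$ shows that $E\Phi(\bar t,b)=\Phi(t,b)$ when $t>\delta b$.

Off the ray $t=\delta b$, Proposition A.1 gives $|\nabla\Phi|\le Ke^{-ct^+/b}$. Across the ray, $\Phi$ jumps by $bf'(\delta)/2$. The segment $\Sigma$ crosses the ray at most once, and only on $W_2$. Hence
$$|\Phi(t_1,b_1)-\Phi(\bar t,b)|\le K\eta^5\omega+KB\eta\,1_{W_2},$$
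and (21) gives the assertion.

*Proof of assertion (d).* Let $j\ge1$ be an integer, and start from a point with $0\le t\le jB$. After $100j^2$ steps the value of $t$ is distributed as
$$t-10jb\,\xi_0-100j^2Y(\xi).$$
This is nonpositive if $\xi_0\ge0.1$ and $Y(\xi)\ge0.01$. The first event has probability above $0.46$. Because $\sum m_i=1$,
$$\Pr(Y(\xi)<0.01)\le e\,Ee^{-100Y(\xi)}=e\prod_i(1+200m_i)^{-1/2}\le\frac{e}{\sqrt{201}}<0.2 .$$
So from every such point the walk reaches $\{t\le0\}$ within $100j^2$ steps with probability at least $\frac14$. By the strong Markov property, the expected number of $k<N_0$ with $t(S_k)\le jB(S_k)$ is at most $400j^2$, whatever the starting point.

Since $\omega\le16\sum_{i\ge0}2^{-4i}\,1\{t\le2^iB\}$, it follows that $E_x\Omega\le K$. The Markov property then gives
$$E_x\Omega^2\le2E_x\sum_{k<N_0}\omega(S_k)\,E_{S_k}\Omega\le2K^2 .\qquad\bullet$$
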